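# Information capacity of a perceptron with a narrow reject band

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the perceptron with three-state output of Brunel, Nadal and Toulouse, which leaves a pattern unclassified when its field is small. The inputs are random (unbiased binary or Gaussian), and the real couplings and the width of the reject band are optimized. The size of the network tends to infinity first, and then the storage level $\alpha$. We prove that the information content is $\log_2\alpha+O(1)$ bits per synapse for every fixed output bias, including the unbiased case. When the bias is optimized as well, it is $\alpha S(1/\alpha)+1+o(1)$, where $S$ is the binary entropy. This is one bit more than the geometrical formula of those authors, and no choice of inputs does asymptotically better. No fixed bias reaches this value. The proofs establish the existence of the couplings and give no efficient learning rule.

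## 1. Introduction

Above its critical storage level a perceptron makes errors, but its outputs still carry information about the targets. Brunel, Nadal and Toulouse [1] asked how much. For $p=\alpha N$ patterns and $N$ synapses, they derived from the counting arguments of [2, 3] the value

$$i=\alpha S(1/\alpha)=\log_2(e\alpha)+O(1/\alpha)\tag{1}$$

bits per synapse. Their replica calculation gave $\frac14\log_2\alpha$.

For the zero-threshold sign perceptron with unbiased targets, neither law is attained. With Gaussian inputs the minimal fraction of errors is $\epsilon=\frac12-\Theta(\alpha^{-1/2})$ [4, theorem 3.1], so the information $\alpha(1-S(\epsilon))$ stays bounded.

A second model was introduced in [1]. For a unit vector of couplings $J$, a pattern $\xi^\mu$ and a parameter $K\ge0$, its field and output are

$$h^\mu=J\cdot\xi^\mu,\qquad y^\mu=\begin{cases}\operatorname{sgn}h^\mu&\text{if }|h^\mu|>K,\\0&\text{if }|h^\mu|\le K.\end{cases}\tag{2}$$

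The optimal information content of this model was studied in [1] within a replica-symmetric ansatz, in a limited region above criticality. It was noticed there that a rejection is informative if only one class is rejected.

We show that this effect, pushed to its limit, makes the logarithmic law true. There is a band of width of order $(\ln\alpha)/\alpha$ that contains of order $N\ln\alpha$ patterns, almost all with the same target. For strongly biased targets, such a band extracts almost one bit for each factor of two in the number of possible output vectors. This determines the capacity of model (2) at large $\alpha$, including the additive constant.

The closest earlier work concerns units with a window-shaped response. Hosaka, Kabashima and Nishimori [5] found by the replica method that, with *binary* couplings, such a unit saturates the bound of one bit per synapse in most cases. With real couplings there is no such fixed bound, and nearby coupling vectors give strongly correlated outputs. For the sign perceptron this leads to continuous replica-symmetry breaking [6]. A variational formula for the free energy of the spherical perceptron, for bounded continuous potentials at fixed load and temperature, has recently been proved [7]. We do not use it. We know of no earlier proof of logarithmic growth for model (2) at fixed bias, or of the sharpness of its counting bound.

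Section 2 defines the information content and states the results. Section 3 proves the upper bounds by geometrical arguments. Section 4 proves the logarithmic law, and section 5 obtains the exact constant. Technical estimates are given in the appendices.

## 2. Information content of a three-state output

### 2.1. Definitions

Let $p=\lfloor\alpha N\rfloor$, and let $X$ be the $p\times N$ matrix with rows $\xi^\mu$. By *random inputs* we mean that its entries are independent, and either all uniform on $\{\pm1\}$ or all standard Gaussian. The targets $\sigma^\mu=\pm1$ are independent of each other and of $X$, with probabilities $f(+)=f\le\frac12$ and $f(-)=1-f$.

Let $p_a^\sigma$ be the number of patterns with target $\sigma$ and output $a\in\{-,0,+\}$, and let $p_a$ and $p^\sigma$ be the marginal counts. The information content, equation (11) of [1], is

$$\mathcal I=\log_2\binom p{p^+}-\sum_a\log_2\binom{p_a}{p_a^+}.\tag{3}$$

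It is convenient to express it as a likelihood ratio. A *table* $q=(q_-,q_0,q_+)$ is a triple of probability laws on $\{\pm1\}$. Put

$$L_q(y)=\sum_\mu\log_2\frac{q_{y^\mu}(\sigma^\mu)}{f(\sigma^\mu)},\qquad \mathcal D(y)=\max_qL_q(y)=\sum_ap_a\,\mathrm{KL}(\hat q_a\|f).\tag{4}$$

Here KL is the relative entropy in bits, and $\hat q_a(\sigma)=p_a^\sigma/p_a$ is the empirical table, with $\hat q_a=f$ if $p_a=0$. There are at most $(p+1)^6$ possible empirical tables.

By Stirling's formula, $\mathcal D-\mathcal I$ equals $p$ times the relative entropy of the empirical law of the targets with respect to $f$, up to $O(\ln p)$. Hence $\mathcal D-\mathcal I=o(N)$ in probability, uniformly in $y$, and we may work with $\mathcal D$.

We write 'w.h.p.' for 'with probability tending to one as $N\to\infty$ at fixed $\alpha$ and $f$'. Let $\underline i(\alpha,f)$ be the supremum of the numbers that are w.h.p. lower bounds for $\max_{J,K}\mathcal I/N$. Let $\overline i(\alpha,f)$ be the infimum of those that are w.h.p. upper bounds. The symbol $o_\alpha(1)$ denotes a quantity, independent of $N$, that vanishes as $\alpha\to\infty$ at fixed $f$. The constants $c,C$ are absolute, whereas those in $O(\cdot)$ may depend on $f$. Finally, $H$ is the standard Gaussian tail function.

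### 2.2. Results

**Theorem 1.** *For random inputs, both $\sup_f\underline i(\alpha,f)$ and $\sup_f\overline i(\alpha,f)$ equal*

$$\alpha S(1/\alpha)+1+o(1)=\log_2(2e\alpha)+o(1)\qquad(\alpha\to\infty).\tag{5}$$

*For arbitrary inputs independent of the targets, every $f$ and every $\alpha\ge2$, one has $\overline i\le\alpha S(1/\alpha)+1$.*

**Theorem 2.** *For random inputs and each fixed $f\in(0,\frac12]$,*

$$\underline i(\alpha,f)\ge\log_2\frac{2e\alpha(1-\sqrt f)}{\pi}-o_\alpha(1),\tag{6}$$

$$\underline i(\alpha,f)\ge\log_2(2e\alpha)-Cf^{1/3}-o_\alpha(1),\tag{7}$$

$$\overline i(\alpha,f)\le\log_2\big((2-f)e\alpha\big)+o_\alpha(1).\tag{8}$$

*Each lower bound is achieved with a non-random $K$, independent of $N$, such that*

$$K\sim\sqrt{\frac\pi2}\,\frac{\ln\alpha}{\alpha\ln(1/f)}\qquad(\alpha\to\infty).\tag{9}$$

For unbiased targets and large $\alpha$, the capacity thus lies between $\log_2\alpha-0.99$ and $\log_2\alpha+2.03$. The lower bound in theorem 1 follows from (7) by choosing $f$ small and then $\alpha$ large.

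### 2.3. Example: storage by interpolation

Take Gaussian inputs, $\alpha\ge2$ and $f<1/\alpha$. W.h.p. there are fewer than $N$ positive patterns. As in Baum's slab construction [8], choose $J$ orthogonal to all of them, without looking at the others. Almost surely the negative patterns have non-zero fields. For $K$ small enough the output then determines the target, and $\mathcal I/N\to\alpha S(f)$. As $f$ increases to $1/\alpha$ this tends exactly to (1).

This example needs a bias that grows with $\alpha$. At fixed $f$, interpolation places fewer than $N$ patterns in the band, and they contribute at most $\log_2(1/f)$ bits per synapse. Both the logarithm at fixed bias and the additional bit in (5) will come from bands holding many more patterns than there are synapses.

## 3. Upper bounds: geometrical argument

### 3.1. Arbitrary inputs

Increasing $K$ slightly does not change the output vector. We may thus assume that $K>0$ and that no field equals $\pm K$. In terms of $w=J/K$, an output vector is then an open cell of the arrangement of $2p$ affine hyperplanes

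$$w\cdot\xi^\mu=\pm1.\tag{10}$$

We use Pajor's lemma [9]: *a family of subsets of a finite set shatters at least as many sets as it has members.* A set $T$ is shattered if every subset of $T$ is the intersection of $T$ with a member of the family.

Describe each cell by the set of hyperplanes that separate it from a fixed cell. A shattered set of hyperplanes $w\cdot\xi_j=s_j$ has linearly independent normals. Indeed, if $\sum c_j\xi_j=0$ with $c\neq0$, then $\sum c_j(w\cdot\xi_j-s_j)$ is constant, so the sign patterns $\operatorname{sgn}c$ and $-\operatorname{sgn}c$ cannot both occur on the support of $c$. For $\alpha\ge2$ the number of cells is therefore at most

$$\sum_{j\le N}\binom pj2^j\le2^{N[\alpha S(1/\alpha)+1]}.\tag{11}$$

Counts of this kind for multilevel units are classical [10].

For fixed $q$ and $y$, the mean of $2^{L_q(y)}$ over the targets is one, so $\Pr(L_q(y)\ge t)\le2^{-t}$. A union bound over cells and possible empirical tables gives the upper bound of theorem 1.

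### 3.2. Random inputs, fixed bias

We now prove (8). The gain comes from the fact that an optimal cell constrains the targets of the patterns on its boundary.

Multiplying the patterns by independent random signs preserves their law, and multiplies the outputs by the same signs. Hoeffding's inequality and (11) then show that, for large $\alpha$, w.h.p. every output vector has $|p_+-p_-|\le p/10$. Hence either $p_0\ge p/2$, or both $p_+$ and $p_-$ are at least $p/5$.

By section 3.1, w.h.p. $\mathcal D\le N\log_2(8\alpha)$ for every output vector. By Pinsker's inequality, each class with $p_a\ge p/5$ then has $|\hat q_a(+)-f|\le o_\alpha(1)$. Writing $m_a=\max_\sigma q_a(\sigma)$, we need only consider tables with

$$m_0+\max(m_+,m_-)\le2-f+o_\alpha(1).\tag{12}$$

Fix $X$ and such a table. Choose a point in each cell, and a simplex containing these points in its interior. Perturb the patterns and the simplex, keeping the outputs at these points, so that any $N$ of the patterns and facet normals are independent and no point lies on more than $N$ hyperplanes. Choose a generic linear form $\ell$, which we call height. None of these choices depends on the targets.

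A vertex $v$ is specified by a set $B$ of patterns, signs $s\in\{\pm1\}^B$ in (10), and $N-|B|$ facets of the simplex. Exactly one of the regions adjacent to $v$ has $v$ as its lowest point. Call its output $y_v$. This region is selected by the signs of the coefficients of $\ell$ in the basis of the $N$ normals, and these do not depend on $s$. Thus, for $\mu\in B$, as $s_\mu$ takes its two values, $y_v^\mu$ runs through either $\{0,+\}$ or $\{-,0\}$.

Suppose that the maximum of $L_q$ over the cells in the simplex is at least $t$. Among the maximizing cells take one whose lowest vertex $v$ is lowest. Crossing the hyperplane of a pattern $\mu\in B$ near $v$ leads to a cell that reaches lower, and so has strictly smaller $L_q$. Therefore

$$q_{y_v^\mu}(\sigma^\mu)>q_a(\sigma^\mu),$$

where $a$ is the output on the other side. At most one value of $\sigma^\mu$ satisfies this inequality.

For a given $v$, these restrictions and the event $L_q(y_v)\ge t$ thus have joint probability at most

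$$2^{-t}\,\mathbb E\big[2^{L_q(y_v)};\text{restrictions}\big]\le2^{-t}\prod_{\mu\in B}m_{y_v^\mu}.$$

Summing over $s$ with (12), and then over the choices of patterns and facets, gives

$$\Pr(\max L_q\ge t)\le2^{-t}\binom{p+N+1}N\big(2-f+o_\alpha(1)\big)^N.$$

The binomial coefficient is at most $(e(\alpha+2))^N$. A union bound over tables proves (8).

## 4. Statistical approach

In sections 4 and 5 the inputs are Gaussian, $f$ is fixed and $\alpha$ is large. We put

$$\Lambda=\ln\alpha,\qquad\tau=\Lambda^{-1/2},\qquad\theta_*=\Lambda^3/\alpha,$$

and denote by $W$ the set of patterns with positive target.

### 4.1. Reduction to almost pure bands

Call $(K,\kappa)$ *feasible* if there is $\eta>0$, independent of $N$, such that w.h.p. some unit vector $J$ has

- at least $(\kappa-3\tau)N$ positive patterns with $|h^\mu|\le K-\eta$, and
- at most $3\tau N$ negative patterns with $|h^\mu|\le K+\eta$.

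**Lemma 1.** *If $(K,\kappa)$ is feasible and $\kappa=O(\Lambda)$, then at this $K$, for both kinds of random inputs, w.h.p.*

$$\max_J\mathcal I/N\ge\kappa\log_2(1/f)-o_\alpha(1).$$

The proof is in appendix A. To find such bands we use the main step in the proof of the spread lemma [11, 12], in the form given to it by Mossel, Niles-Weed, Sun and Zadik [13]. We include their short argument.

**Lemma 2.** *Let $A,A'$ be independent subsets of $\{1,\dots,p\}$ with law $\nu$, independent of $W$, and let*

$$\Delta=\mathbb E\big[f^{-|A\cap A'|};\ |A\cap A'|\ge\tau N\big].\tag{13}$$

*With probability at least $1-2\sqrt\Delta$, some set in the support of $\nu$ has fewer than $\tau N$ elements outside $W$.*

*Proof.* The law of $Y=W\cup A$ has density $Z(Y)=\sum_{A'\subset Y}\nu(A')f^{-|A'|}$ with respect to that of $W$. So $\Pr(Z(Y)\le\sqrt\Delta)\le\sqrt\Delta$. The part of this sum with $|A\cap A'|\ge\tau N$ has mean $\Delta$, and exceeds $\sqrt\Delta$ with probability at most $\sqrt\Delta$. Outside these two events, some $A'\subset Y$ in the support has $|A\cap A'|<\tau N$. Finally, $A'\setminus W\subset A\cap A'$. ∎

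We shall apply this conditionally on $X$, together with the two elementary relations

$$f^{-|A\cap A'|}=f^{-(|A|+|A'|)/2}f^{|A\triangle A'|/2},\tag{14}$$

$$f^{-u}\,\mathbf 1\{u\ge\tau N\}\le e^{-\tau N}(e/f)^u.\tag{15}$$

### 4.2. Spherical measure: the logarithmic law

Let $c_f=2(1-\sqrt f)/\pi$ and fix $\delta>0$. Define $\kappa$ and $K$ by

$$\kappa\ln(1/f)=\ln(ec_f\alpha)-\delta,\qquad\kappa=\alpha(1-2H(K)).$$

Then (9) holds. Put $A(J)=\{\mu:|h^\mu|\le K\}$ and $\eta=\tau/(4\alpha)$. Call $J$ *good* if $\big||A(J)|-\kappa N\big|\le N^{2/3}$ and at most $\tau N$ fields lie within $\eta$ of $\pm K$.

Each fixed $J$ is good w.h.p., so w.h.p. the good vectors fill at least half of the sphere. Let $\nu$ be the law of $A(J)$ for a uniform good $J$. Up to a factor of four, we may estimate $\Delta$ by averaging over $X$ and over independent uniform $J,J'$, retaining only good pairs. The angle $\theta\in[0,\pi/2]$ between the lines spanned by $J$ and $J'$ has density at most $N\theta^{N-2}$.

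*Distant pairs, $\theta\ge\theta_*$.* The two fields of a pattern have joint density at most $1/(2\pi\sin\theta)$. So $|A\cap A'|$ is binomial with mean $O(pK^2/\theta_*)=O(N/\Lambda)$. A binomial variable $U$ satisfies $\mathbb Ex^U\le e^{x\mathbb EU}$ for $x\ge1$. By (15), these pairs contribute at most

$$\exp\big(-N\Lambda^{-1/2}+O(N/\Lambda)\big),\tag{16}$$

which tends to zero when $\alpha$ is large.

*Close pairs, $\theta<\theta_*$.* The derivative of a Gaussian rectangle probability with respect to the correlation is the signed sum of the densities at the corners. Hence a pattern belongs to $A\triangle A'$ with probability

$$g(\theta)=\frac2\pi\int_0^\theta\Big(e^{-K^2/(1+\cos t)}-e^{-K^2/(1-\cos t)}\Big)\,dt.$$

The integrand is non-negative, and is at least $e^{-K^2}-e^{-2\Lambda}$ for $t\le\theta_1=K/\sqrt\Lambda$. Also $\mathbb Ef^{|A\triangle A'|/2}\le e^{-p(1-\sqrt f)g(\theta)}$. By (14), the close pairs contribute at most

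$$e^{o(N)}f^{-\kappa N}\Big[\max_{\theta\le\theta_*}\theta\,e^{-(1-o_\alpha(1))c_f\alpha\min(\theta,\theta_1)}\Big]^N.\tag{17}$$

For $\theta\le\theta_1$ the maximized expression is at most $(1+o_\alpha(1))/(ec_f\alpha)$. For $\theta>\theta_1$ it is $o_\alpha(1)/\alpha$, because $\alpha\theta\le\Lambda^3$ while $\alpha\theta_1$ is of order $\sqrt\Lambda$. Thus (17) is at most $\exp[-(\delta-o_\alpha(1))N+o(N)]$.

It follows that $\Delta\to0$ in probability. By lemma 2, w.h.p. some good $J$ has $|A(J)\setminus W|<\tau N$, so $(K,\kappa)$ is feasible. Lemma 1 gives (6) on letting $\delta$ decrease slowly with $\alpha$.

## 5. Equal weights on the cells: the exact constant

The spherical measure favours large cells, and as $f\to0$ the bound (6) falls short of (5) by $\log_2\pi$. To remove this loss we give equal weights to a family of cells that is almost as large as (11) allows. Since (6) implies (7) when $f$ is bounded away from zero, we assume $f\le f_0$, a small absolute constant.

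### 5.1. Construction of the cells

For $K$ satisfying (9), let

$$\rho=\frac1{1+K^2},\qquad n=\lfloor\rho N\rfloor,\qquad\kappa=(\alpha-\rho)(1-2H(K))+\rho H(K).\tag{18}$$

An *index* is a pair $b=(B,s)$, where $B$ is a set of $n$ patterns and $s\in\{\pm1\}^B$. The number $M=\binom pn2^n$ of indices satisfies

$$\lim_{N\to\infty}N^{-1}\ln M=\ln(2e\alpha)+o_\alpha(1).\tag{19}$$

With $X_B$ the submatrix of the rows in $B$, define

$$\lambda=(X_BX_B^T)^{-1}s,\qquad w_b=X_B^T\lambda,\qquad v_b=X_B^T(X_BX_B^T)^{-1}\operatorname{sgn}\lambda.$$

Almost surely, no $\lambda_\mu$ vanishes, and $w_b$ lies on exactly those hyperplanes (10) that $b$ specifies. Let $\Gamma_b$ be the cell containing $w_b+\epsilon v_b$ for small $\epsilon>0$, and let $y_b$ be its output. Put

$$A_b=\{\mu:y_b^\mu=0\},\qquad J_b=w_b/|w_b|,\qquad K_b=1/|w_b|.$$

A pattern $\mu\in B$ belongs to $A_b$ exactly when $\lambda_\mu s_\mu<0$.

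*Different indices give different cells.* Indeed, every $w$ in the closure of $\Gamma_b$ satisfies

$$w\cdot w_b=\sum_{\mu\in B}\lambda_\mu\,w\cdot\xi^\mu\ge\sum_{\mu\in B}\lambda_\mu s_\mu=|w_b|^2.$$

So $w_b$ is the point of this closure nearest to the origin, and $w_b$ determines $b$.

**Lemma 3.** *There are $\delta_N\to0$, and $\gamma,\eta_0\in(0,1)$ independent of $N$, such that each fixed index w.h.p. has the following properties:*

1. $|K_b-K|\le\delta_N$ *and* $\big||A_b|-\kappa N\big|\le\delta_NN$;
2. $|v_b|\le1/\gamma$, *and at most $\tau N/2$ patterns outside $B$ have $w_b\cdot\xi^\mu$ within $\eta_0$ of $\pm1$.*

Call such an index *typical*. Let $\mathcal N_b(R)$ be the set of typical $b'$ for which the angle between $J_b$ and $J_{b'}$ is at most $R/\alpha$.

**Lemma 4.** *There are absolute constants $R_0\ge1$ and $c,C,C_0>0$ with the following property. For $f\le f_0$ and $\alpha$ large, each fixed index $b$ is w.h.p. typical and satisfies, for all $R\in\{R_0,2R_0,4R_0,\dots\}$ with $R\le2\Lambda^3$,*

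$$|\mathcal N_b(R)|\le(CR)^{2N},\tag{20}$$

$$|A_b\setminus A_{b'}|\ge cN\min(R,\alpha K)\quad\text{for all }b'\in\mathcal N_b(2R)\setminus\mathcal N_b(R),\tag{21}$$

$$\sum_{b'\in\mathcal N_b(R_0)}f^{|A_b\triangle A_{b'}|/2}\le\exp\big[N(C_0f^{1/3}+o_\alpha(1))\big].\tag{22}$$

These lemmas are proved in appendices B and C. By symmetry, the probabilities involved do not depend on $b$.

### 5.2. Existence of an almost pure cell

By continuity we can choose $K$ in (18) so that

$$\kappa\ln(1/f)=\ln(2e\alpha)-(C_0+1)f^{1/3}.\tag{23}$$

This $K$ satisfies (9). Call $b$ *good* if the conclusions of lemma 4 hold for it. W.h.p. at least $M/2$ indices are good. Let $\nu$ be the law of $A_b$ for a uniform good index. We again split (13) according to the angle $\theta$ between the lines spanned by $J_b$ and $J_{b'}$.

*Close pairs, $\theta<\theta_*$.* Replacing $(B',s')$ by $(B',-s')$ reverses $J_{b'}$, and preserves both $A_{b'}$ and typicality. At the cost of a factor of two, it is thus enough to sum over the sets $\mathcal N_b(R)$.

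Let $b$ be good and $R\le\Lambda^3$. By (20) and (21), the shell $\mathcal N_b(2R)\setminus\mathcal N_b(R)$ contributes to $\sum_{b'}f^{|A_b\triangle A_{b'}|/2}$ at most

$$\big[(2CR)^2f^{c\min(R,\alpha K)/2}\big]^N\le1.$$

For $R\le\alpha K$ the inequality holds because $f_0$ is small. For $R>\alpha K$ it holds because $R\le\Lambda^3$, while $f^{\alpha K}\le1/\alpha$ by (9).

The number of shells does not depend on $N$. By (14), (19), (22) and (23), the close pairs therefore contribute to $\Delta$ at most

$$e^{o(N)}M^{-1}f^{-\kappa N}e^{N(C_0f^{1/3}+o_\alpha(1))}=\exp\big[-N(f^{1/3}-o_\alpha(1))+o(N)\big].$$

*Distant pairs, $\theta\ge\theta_*$.* At the cost of a factor of four, average over $X$ and independent uniform indices $b,b'$, on the event that both are typical and $\theta\ge\theta_*$. We have $|A_b\cap A_{b'}|\le U+V+V'$, where

$$U=|(A_b\cap A_{b'})\setminus(B\cup B')|,\qquad V=|A_b\cap B'|,\qquad V'=|A_{b'}\cap B|.$$

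Condition on $b,b'$ and the patterns in $B\cup B'$, with $K_b,K_{b'}\le2K$ and $\theta\ge\theta_*$. Then $U$ is binomial with mean $O(N/\Lambda)$, as in section 4.2.

Condition instead on $X$ and a typical $b$. Then $B'$ is a uniform set of size $n$, so for $x\ge1$

$$\mathbb Ex^V\le\sum_j(x-1)^j\binom{|A_b|}j\Big(\frac np\Big)^j\le\exp\big(x\,O(N\Lambda/\alpha)\big).$$

The same holds for $V'$. Apply (15), and then Hölder's inequality with $x=(e/f)^3$. The distant pairs again contribute at most (16).

Thus $\Delta\to0$ in probability. By lemma 2, w.h.p. some good $b$ has $|A_b\setminus W|<\tau N$.

### 5.3. Moving into the cell

It remains to obtain a margin and a non-random width. We use the following bound [14]: the singular values of an $m\times m'$ standard Gaussian matrix, $m\le m'$, lie in

$$\big[\sqrt{m'}-\sqrt m-t,\ \sqrt{m'}+\sqrt m+t\big]\tag{24}$$

with probability at least $1-2e^{-t^2/2}$. In particular $\|X\|\le3\sqrt{\alpha N}$ w.h.p.

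Choose $\zeta\in(0,1)$ with $324\,\alpha\zeta^2/\eta_0^2\le\tau/2$, and put $K_*=(K^{-2}+\zeta^2)^{-1/2}$. This still satisfies (9). By typicality there is $0<\epsilon\le\min(\gamma\zeta,\eta_0/2)$, independent of $N$ and $b$, such that for large $N$

$$\big||w_b+\epsilon v_b|^2-K^{-2}\big|\le\zeta^2.$$

The vector $w_b+\epsilon v_b$ is orthogonal to $\ker X_B\ne\{0\}$. Adding a vector of this kernel, of norm at most $\sqrt2\zeta$, we obtain $w$ with $|w|=1/K_*$ and $|w-w_b|\le3\zeta$.

For $\mu\in B$ we have $w\cdot\xi^\mu=s_\mu+\epsilon\operatorname{sgn}\lambda_\mu$. By the choice of $\zeta$, at most $\tau N/2$ patterns have $|(w-w_b)\cdot\xi^\mu|>\eta_0/2$. So, with at most $\tau N$ exceptions, $|w\cdot\xi^\mu|\le1-\epsilon$ on $A_b$ and $|w\cdot\xi^\mu|\ge1+\epsilon$ off $A_b$.

Hence $(K_*,\kappa)$ is feasible, with $J=K_*w$ and $\eta=\epsilon K_*/2$. Lemma 1 and (23) give (7). This completes the proofs of theorems 1 and 2.

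## 6. Conclusion

The geometrical formula of [1] overestimates the information stored by the sign perceptron. For the three-state perceptron of the same paper, with random inputs and large $\alpha$, it is correct to within a bounded number of bits at every fixed bias. When the bias is optimized it is exceeded by exactly one bit in the limit. The suggestion of [1] that bias can help in the error regime is also confirmed: by (7) and (8), a sufficiently strong bias stores strictly more than unbiased targets at large $\alpha$.

In the solutions found here, the information comes from the rejections, almost all of which fall on one class. This is so even for unbiased targets, where these solutions lie outside the symmetric form assumed in equation (16) of [1]. The lower bounds use only whether $y^\mu=0$, and so they also hold for the two-state window unit of [5] with real couplings.

Several questions remain. We have not determined the additive constant at fixed $f$: the loss with respect to (5) lies between orders $f$ and $f^{1/3}$. We have not proved that $\underline i=\overline i$ at fixed $\alpha$. Nor do we know whether an efficient learning rule can store an unbounded amount of information per synapse at fixed bias.

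## Appendix A. From Gaussian to binary patterns

We prove lemma 1. Take the table with $q_\pm=f$ and $q_0(-)=\Lambda^{-2}$. By (4),

$$\mathcal D\ge a_+p_0^+-a_-p_0^-,\qquad a_+=\log_2\frac{1-\Lambda^{-2}}f,\quad a_-=2\log_2\Lambda.$$

Choose Lipschitz functions with

$$\mathbf 1_{|h|\le K-\eta}\le\varphi_+(h)\le\mathbf 1_{|h|\le K}\le\varphi_-(h)\le\mathbf 1_{|h|\le K+\eta}.$$

Put $\psi(\sigma,h)=\sigma a_\sigma\varphi_\sigma(h)$ and $\Psi(J)=\sum_\mu\psi(\sigma^\mu,h^\mu)$. Then $\mathcal D\ge\Psi$ for any inputs. For Gaussian inputs, feasibility gives w.h.p.

$$\max_J\Psi/N\ge a_+(\kappa-3\tau)-3\tau a_-=\kappa\log_2(1/f)-o_\alpha(1).\tag{25}$$

We transfer (25) to binary inputs by Lindeberg's replacement method; compare [15]. In the rest of this appendix constants may depend on $\alpha$ and $\psi$.

Let $\mathcal V$ be the set of unit vectors whose coordinates are at most $N^{-1/3}$ in absolute value. An independent uniform rotation preserves the law of Gaussian inputs and makes a maximizer uniform on the sphere. So (25) holds w.h.p. for the maximum over $\mathcal V$.

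Take an $\epsilon$-net $\mathcal C\subset\mathcal V$ with at most $(3/\epsilon)^N$ points. We have

$$|\Psi(J)-\Psi(J')|\le\mathrm{Lip}(\psi)\sqrt p\,\|X\|\,|J-J'|,$$

so restricting to $\mathcal C$ loses $O(\epsilon N)$ w.h.p. The quantity

$$F=\beta^{-1}\ln\sum_{J\in\mathcal C}e^{\beta\Psi(J)}$$

differs from $\max_{\mathcal C}\Psi$ by at most $N\beta^{-1}\ln(3/\epsilon)$.

Fix $\epsilon$ and $\beta$, and replace the Gaussian patterns by binary ones, one at a time. Each step changes $\beta\,\mathbb EF$ by the difference between the two values of $\mathbb E\ln\langle e^{\beta\psi(\sigma,J\cdot\xi)}\rangle$. Here the bracket is the Gibbs average on $\mathcal C$ defined by the other patterns, which is independent of $(\xi,\sigma)$.

The argument of the logarithm stays in a fixed compact interval of $(0,\infty)$. Approximating the logarithm uniformly by a polynomial reduces the comparison to that of

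$$\mathbb E\prod_{j=1}^re^{\beta\psi(\sigma,J^j\cdot\xi)},\qquad J^1,\dots,J^r\in\mathcal V,$$

for fixed $r$. Along any subsequence on which the Gram matrix of the $J^j$ converges, the multivariate Lindeberg theorem gives the same limit for the two laws of $\xi$. The difference therefore tends to zero uniformly, and the total change in $\mathbb EF$ is $o(N)$.

Since $|\Psi|=O(N)$, the bound (25) also holds in mean for Gaussian inputs, up to $o(1)$. Letting $N\to\infty$, then $\beta\to\infty$ and $\epsilon\to0$, gives the same bound on $\liminf\mathbb E\max\Psi/N$ for binary inputs. Changing one example changes $\max\Psi$ by $O(1)$, so its variance is $O(N)$ by the Efron–Stein inequality. The lemma follows. ∎

## Appendix B. Typical cells

We prove lemma 3. The law of $G=X_BX_B^T$ is invariant under orthogonal conjugation, so we may compute $G^{-1}s$ in a basis where $s=\sqrt n\,e_1$.

Block inversion gives $G^{-1}e_1=d^{-2}(1,-r)$. Here $d$ is the distance from the first row to the span of the others, and $r$ is the vector of coefficients of its projection on that span. Thus $d^2$ has law $\chi^2_{N-n+1}$.

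Given the other rows, with Gram matrix $G_1$, the vector $r$ is centred Gaussian with covariance $G_1^{-1}$. The same inversion applied to $G_1$ shows that $|r|^2$ has the law of a ratio $\chi^2_{n-1}/\chi^2_{N-n+2}$. Hence, in probability,

$$|w_b|^2=s\cdot\lambda=n/d^2\to K^{-2},\qquad|r|\to K^{-1}.$$

In the original basis $\lambda=d^{-2}(s+|r|\sqrt n\,u)$, where $u$ is a uniform unit vector orthogonal to $s$. The empirical law of the numbers $\sqrt n\,u_\mu s_\mu$ tends to the standard Gaussian law. The fraction of $\mu\in B$ with $\lambda_\mu s_\mu<0$ therefore tends to $H(K)$.

Given $X_B$, the fields $J_b\cdot\xi^\mu$ for $\mu\notin B$ are independent standard Gaussians. The law of large numbers now gives $|A_b|/N\to\kappa$. It also gives the last assertion of the lemma, for $\eta_0$ small enough.

Finally, by (24), the least singular value of $X_B$ is w.h.p. at least $\gamma\sqrt N$, with $\gamma=(1-\sqrt\rho)/2$. So $|v_b|\le1/\gamma$. ∎

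## Appendix C. Neighbouring cells

We prove lemma 4. Condition on $X_B$, with $|K_b-K|\le\delta_N$. For large $\alpha$, and then large $N$, every typical $b'$ satisfies

$$|K_{b'}-K_b|\le1/\alpha,\qquad K/2\le K_b,K_{b'}\le1/2.$$

All the angles below are at most $4\Lambda^3/\alpha\le1$.

For $\mu\notin B$ write $\xi^\mu=h^\mu J_b+z^\mu$. The $h^\mu$ are standard Gaussians, the $z^\mu$ are standard Gaussian vectors in $J_b^\perp$, and all are independent. If $J_{b'}=J_b\cos\theta+u\sin\theta$, with $u\perp J_b$ a unit vector, its fields are

$$h'^\mu=h^\mu\cos\theta+(u\cdot z^\mu)\sin\theta.\tag{26}$$

The number of values of $R$ is independent of $N$, so we may treat them separately.

### C.1. Patterns that leave the band

Let $r=\min(R/\alpha,K)$ and $E=\{\mu\notin B:K_b-r<h^\mu<K_b\}$. Then $E\subset A_b$, and w.h.p. $|E|\ge\alpha rN/4\ge R_0N/4$.

For $m\ge N$ independent, identically distributed points in $\mathbb R^{N-1}$, the Vapnik–Chervonenkis inequality [16] states that the empirical measure of every half-space is within $\epsilon$ of its probability, except with probability at most $8(em/N)^Ne^{-m\epsilon^2/32}$. Apply it to the $z^\mu$, $\mu\in E$, with $\epsilon=H(4)/2$. If $R_0$ is a large enough absolute constant, then w.h.p. every unit vector $u\perp J_b$ has $u\cdot z^\mu\ge4$ for at least $H(4)|E|/2$ of these patterns.

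When $R/\alpha<\theta\le1$, equation (26) gives for each such pattern

$$h'^\mu\ge K_b-\theta-\theta^2/4+4\sin\theta>K_b+\theta>K_{b'}.$$

So it lies outside $A_{b'}$. This proves (21).

### C.2. Number of neighbours

For $t=\pm1$ and $b'\in\mathcal N_b(R)$, let $T_t(b')$ be the set of $\mu\notin B$ for which the hyperplane $w\cdot\xi^\mu=t$ separates $\Gamma_b$ from $\Gamma_{b'}$. Put

$$d_\mu=|h^\mu-tK_b|,\qquad\varepsilon_\mu=\operatorname{sgn}(h^\mu-tK_b).$$

For $\mu\in T_t(b')$ we have $\varepsilon_\mu(h'^\mu-tK_{b'})\le0$. By (26),

$$d_\mu\cos\theta\le-\varepsilon_\mu(u\cdot z^\mu)\sin\theta+|K_b\cos\theta-K_{b'}|.$$

The last term is at most $2R/\alpha$, and $\cos\theta\ge\frac12$. Hence every subset $T$ of $T_t(b')$ satisfies

$$\sum_{\mu\in T}d_\mu\le\frac{4R}\alpha\Big(|T|+\Big|\sum_{\mu\in T}\varepsilon_\mu z^\mu\Big|\Big).\tag{27}$$

This condition no longer involves $b'$.

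Fix $T$ of size $1\le m\le N$. The $d_\mu$ are independent, with densities at most one, so $\Pr(\sum_Td_\mu\le x)\le x^m/m!$. The vector in (27) is independent of them, and has the law of $\sqrt m\,g$ with $g$ standard Gaussian in $\mathbb R^{N-1}$. Since $\mathbb E|g|^m\le(N+m)^{m/2}$, Minkowski's inequality gives

$$\mathbb E(m+\sqrt m\,|g|)^m\le(3\sqrt{mN})^m.$$

Let $F_m$ be the number of sets of size $m$ that satisfy (27). Then

$$\mathbb EF_m\le\frac{p^m}{(m!)^2}\Big(\frac{12R\sqrt{mN}}\alpha\Big)^m\le\big(90R(N/m)^{3/2}\big)^m.$$

By Markov's inequality, w.h.p. for both values of $t$ and all $1\le m\le N$,

$$F_m\le N^2\big(90R(N/m)^{3/2}\big)^m.\tag{28}$$

We also note that $(k/m)^m\le e^{k/e}$ for $k>0$, which gives

$$\big(x(N/m)^{3/2}\big)^m\le\exp(Nx^{2/3})\qquad(x>0).\tag{29}$$

A set shattered by the family $\{T_t(b'):b'\in\mathcal N_b(R)\}$ satisfies (27), and by section 3.1 it has at most $N$ elements. By Pajor's lemma, (28), and (29) with $x=1$, this family has at most $1+N^3(90eR)^N$ members.

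The cell $\Gamma_{b'}$, and hence $b'$, is determined by $T_+(b')$, $T_-(b')$ and its outputs on $B$. There are at most $3^N$ choices for the latter. This proves (20).

### C.3. Nearest neighbours

By (20), the terms of (22) with $|A_b\triangle A_{b'}|>N$ sum to at most $(CR_0)^{2N}f^{N/2}$. This is at most one if $f_0$ is small.

For the other terms, let $Q=\{\mu:y_b^\mu y_{b'}^\mu=-1\}$ be the set of patterns that jump across the whole band. Each of them has $|(J_b-J_{b'})\cdot\xi^\mu|\ge K$.

Put $m_0=\lceil N\Lambda^{-3/2}\rceil$. There are at most $e^{o_\alpha(1)N}$ sets of at most $m_0$ patterns. By (24) and a union bound, taken without conditioning on $X_B$, w.h.p. every submatrix of $m_0$ rows has norm at most $3\sqrt N$. If $|Q|\ge m_0$, it would follow that

$$m_0K^2\le9N(R_0/\alpha)^2,$$

which contradicts (9) for large $\alpha$. So there are at most $e^{o_\alpha(1)N}$ possibilities for $Q$.

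Given $Q$, a pattern in $B\setminus Q$ either keeps its output, or belongs to $A_b\triangle A_{b'}$ and takes one of at most two new outputs. Outside $B$, the set $A_b\triangle A_{b'}$ is the disjoint union of $T_+(b')\setminus Q$ and $T_-(b')\setminus Q$. Both sets satisfy (27) and have at most $N$ elements. These data determine $b'$.

By (28), the sum in (22) is therefore at most

$$1+e^{o_\alpha(1)N}(1+2\sqrt f)^N\Big[1+N^2\sum_{m=1}^N\big(90R_0\sqrt f\,(N/m)^{3/2}\big)^m\Big]^2.$$

Applying (29) with $x=90R_0\sqrt f$ gives (22). ∎
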